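# A Square-Root Law for Nonoverlapping Spectral Helmholtz Preconditioners in Planar Media of Arbitrary Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a nonoverlapping spectral additive Schwarz (NOSAS) preconditioner for the Helmholtz equation depends on how many local eigenfunctions it selects. We ask whether the subdomains can be chosen to keep this number small in every medium. Consider linear elements on a shape-regular, nonobtuse planar mesh of $m$ triangles that resolves the wavenumber $k_0$, with scalar coefficients of arbitrary contrast. Let $n$ be a smoothed count of the modes below $k_0$. We construct a partition into at most $N$ balanced subdomains on which the Helmholtz eigenproblem with threshold $\eta$ selects $O(\eta^{-1}\sqrt{N(n+N)}\log m)$ eigenfunctions on average over $k\le k_0$, apart from a term due to the outer boundary and a term proportional to the interior threshold. For $N\lesssim m^{1/3}$, the complete preconditioners, with suitable interface blocks, satisfy the same bound with an additional term $O(\eta^{-1}N^2\log m)$. The order $\sqrt{Nn}$ cannot be improved, and no such bound holds in three dimensions.

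## 1. Introduction

Time-harmonic waves in a heterogeneous medium occupying a polygon $\Omega\subset\mathbb R^2$ are modeled by

$$
-\nabla\cdot(a\nabla u)-k^2\rho u=f\ \text{ in }\Omega,\qquad a\,\partial_\nu u+iku=g\ \text{ on }\partial\Omega. \tag{1.1}
$$

Yu, Sarkis, Li and Zhang [1] proposed NOSAS preconditioners for the Helmholtz equation. Their central eigenproblem compares, on each subdomain, the Schur complement at $k^2$ with the positive-definite one at $-k^2$. Eigenfunctions whose eigenvalues differ from one by more than $\eta$ enter a global problem. The construction is algebraic and therefore applies to any coefficients and any partition. The size of the global problem is reported in experiments, but it is not estimated.

Two obstacles stand in the way of an estimate. First, each highly conductive channel that crosses an interface typically contributes an eigenfunction, as it does for diffusion problems [2, 3, 4]. Second, an indefinite problem has many modes below $k^2$, and an interface may interact with all of them.

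The estimates we know for spectral coarse spaces depend on the coefficient bounds. This applies to the Helmholtz results for multiscale spectral generalized finite elements [5] and $H_k$-GenEO [6]. It also applies to the optimal local approximation rate for diffusion [7], whose exponent deteriorates with the contrast. Partitions that use matrix values were proposed in [8] for positive-definite systems. We know of no bound that is both independent of the contrast and sublinear in the number of modes.

In a homogeneous planar medium with $n$ modes, the interface between $N$ square subdomains is about $\sqrt{Nn}$ wavelengths long. This suggests the following question.

> Does every planar medium admit a balanced partition on which only about $\sqrt{Nn}$ eigenfunctions are selected?

At arbitrary contrast there is no useful wavelength, but the question still makes sense. Under the mesh conditions of Assumption 2.1, and on average over the wavenumber, we answer it affirmatively. Theorem 5.1 bounds the count for the Helmholtz eigenproblem by

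$$
\frac C\eta\Big(\sqrt{N(n+N)}\,\log m+n_\partial+\beta n\Big).
$$

Here $n_\partial$ accounts for the outer boundary, and $\beta$ is the interior threshold of [1], which the user may take as small as desired. The constant depends only on the smallest angle of the mesh. The result is an analogue of the planar separator theorem [9] with modes in place of mesh vertices. Theorem 5.2 treats the complete preconditioners for $N\lesssim m^{1/3}$, with an additional term of order $\eta^{-1}N^2\log m$.

The proof has two parts. An exact sum rule, which uses the symmetric choice $\pm k^2$ in [1], reduces the averaged count to a positive-definite problem. That problem is then controlled by cutting along a random spanning forest with $O(n)$ trees.

The sum rule is an instance of the theory of spectral shift functions [10]. It extends the link between negative Dirichlet-to-Neumann eigenvalues and Dirichlet–Neumann counting in [11]. Random rooted forests and their relation to the Laplace spectrum are studied in [12]. Cutting random spanning trees to obtain balanced partitions appears in [13], and trace bounds for tree preconditioners appear in [14].

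Section 2 fixes the notation, and Section 3 proves the sum rule. Section 4 develops the partitioning tools. Sections 5 and 6 contain the upper and lower bounds.

## 2. Discretization and Domain Decomposition Notation

Fix the largest wavenumber $k_0$ of interest and put $y=k_0^2$.

**Assumption 2.1.** The polygon $\Omega$ is simply connected. Its conforming triangulation has $m\ge2$ triangles, with all angles in $[\vartheta_0,\pi/2]$, and carries continuous linear elements. On each triangle $K$ the coefficients are positive constants $a_K,\rho_K$ with $y\rho_K|K|\le a_K$.

The last condition says that the mesh resolves the local wavelength. Constants $c,C,C_0,\dots$ depend only on $\vartheta_0$. We write $X[u]=u^*Xu$.

Let $A$ and $M$ be the weighted stiffness and mass matrices. The Helmholtz matrix $B$ has real part $A-k^2M$, and $H=A+k^2M$. The matrix $A$ has nonpositive off-diagonal entries, and the lumped mass matrix satisfies $\bar M/4\preceq M\preceq\bar M$, elementwise as well.

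Let $\lambda_j^N$ and $\lambda_j^D$ be the Neumann and Dirichlet eigenvalues of $(A,M)$. Define

$$
n=\sum_j\frac y{\lambda_j^N+y}+y\int_\Omega\frac\rho a,\qquad n_\partial=\sum_j\frac y{\lambda^N_j+y}-\sum_j\frac y{\lambda^D_j+y}.
$$

Then $1\le n\le4m$. Averages over the wavenumber are taken uniformly in $k^2$:

$$
\langle f\rangle=\frac1y\int_0^yf(\sqrt x)\,dx.
$$

A subdomain $\omega$ is any union of triangles, not necessarily connected. Let $\Sigma(\omega)$ be the set of its vertices that also belong to a triangle outside $\omega$. Let $\Gamma(\omega)$ consist of $\Sigma(\omega)$ and the vertices of $\omega$ on $\partial\Omega$. For a set $Z$ of its vertices, $S_\omega^Z(t)$ is the Schur complement onto $Z$ of the Neumann matrix $A_\omega+tM_\omega$, and

$$
\tau^Z_\omega=y\,\frac d{dt}\log\det S^Z_\omega(t)\Big|_{t=y}.
$$

For a partition $\{\Omega_i\}$ we set $\Gamma_i=\Gamma(\Omega_i)$, $S^{(i)}=S^{\Gamma_i}_{\Omega_i}$ and $\tau_i=\tau^{\Gamma_i}_{\Omega_i}$. As in [1], the outer boundary belongs to the interface. A partition into at most $N$ subdomains is *balanced* if each has at most $2m/N$ triangles.

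We now recall the construction of [1]. On the interior nodes of $\Omega_i$, solve $B_{II}^{(i)}\phi=\mu H^{(i)}_{II}\phi$. The $k_i$ eigenvectors with $|\mu|<\beta$ form an $H_{II}^{(i)}$-orthonormal matrix $Q_S^{(i)}$. Eliminating the other eigenvectors from $B^{(i)}$ and $H^{(i)}$ gives $B_0^{(i)}$ and $H_0^{(i)}$. Let $\hat B^{(i)}$ and $\hat H^{(i)}$ be the $\Gamma_i$ blocks of $\Re B^{(i)}_0$ and $H_0^{(i)}$.

Given a splitting of the interface nodes into blocks, let $\operatorname{bd}$ denote the block-diagonal part. Put $\hat C^{(i)}=\operatorname{bd}\hat H^{(i)}$ and $C_0^{(i)}=\operatorname{diag}(\hat C^{(i)},I)$. The *Helmholtz eigenproblem* is

$$
\Re B_0^{(i)}\xi=\lambda H_0^{(i)}\xi. \tag{2.1}
$$

The preconditioner $P_1^{-1}$ uses (2.1), followed by the pencil $(C_0^{(i)},H_0^{(i)})$ restricted to the unselected eigenvectors. The preconditioner $P_2^{-1}$ uses the pencil $(\Re B_0^{(i)},C_0^{(i)})$. In each case an eigenvector is selected if $|\lambda-1|>\eta$. We write $r_H(k)$, $r_{P_1}(k)$ and $r_{P_2}(k)$ for the three totals over all subdomains, each including $\sum_ik_i$. Throughout, $0<\eta<1$ and $0<\beta\le1/2$.

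For symmetric $X$ and $Y\succ0$, let $\nu_\eta(X;Y)$ count the eigenvalues of $Y^{-1}X$ of modulus greater than $\eta$. The min–max principle gives the following rules.

- $\nu_{\eta+\eta'}(X+X';Y)\le\nu_\eta(X;Y)+\nu_{\eta'}(X';Y)$, and $\nu_0$ is the rank.
- Increasing $Y$ does not increase $\nu_\eta$.
- Restricting both forms to a subspace of codimension $j$ lowers $\nu_\eta$ by a number between $0$ and $2j$.

For $0\preceq X\preceq Y$ with $Y\succ0$, define

$$
\delta(X,Y)=\operatorname{tr}(I-Y^{-1}X).
$$

This quantity decreases in $X$ and increases in $Y$. It is at most $\operatorname{rank}(Y-X)$ and at most $\log(\det Y/\det X)$. It also satisfies $\delta(X,Y')\le\delta(X,Y)+\delta(Y,Y')$ for $Y\preceq Y'$. Since Schur complements are concave in $t\ge0$,

$$
\tau_\omega^Z\le\delta\big(S^Z_\omega(0),S^Z_\omega(y)\big). \tag{2.2}
$$

## 3. A Sum Rule for the Selected Eigenfunctions

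The first result holds for any discretization in any dimension.

**Theorem 3.1 (Sum rule).** *Let $A\succeq0$ and $M\succ0$ be real symmetric, and let $S(t)$ be the Schur complement of $A+tM$ onto a nonempty index set $\Gamma$. Write $S(iy)=R+iJ$ with $R,J$ real. Let $\kappa_l$ be the eigenvalues of $(R+J)^{-1}J$, and $\lambda_l(x)$ those of $S(x)^{-1}S(-x)$. For $0<\theta<1$,*

$$
\int_0^\infty\#\{l:\lambda_l(x)\notin[\theta,\theta^{-1}]\}\,\frac{y\,dx}{x^2+y^2}=\sum_l\arg\big((1-\theta)(1-\kappa_l)+i(1+\theta)\kappa_l\big). \tag{3.1}
$$

*Consequently, with $\tau=y\operatorname{tr}S(y)^{-1}S'(y)$,*

$$
\frac\tau2\le\int_0^\infty\nu_\eta\big(S(-x)-S(x);S(x)\big)\,\frac{y\,dx}{x^2+y^2}\le\frac{12\tau}\eta. \tag{3.2}
$$

*Proof.* Extend interface values $M$-orthogonally to the interior space, and diagonalize $(A_{II},M_{II})$. This gives

$$
S(z)=A_\Gamma+zM_\Gamma-\sum_j\frac{w_jw_j^T}{t_j+z},\qquad M_\Gamma\succ0,\quad t_j\ge0. \tag{3.3}
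$$

Hence $F(z)=S(z)-\theta S(-z)$ has positive-definite imaginary part for $\Im z>0$. Its eigenvalues lie in the upper half-plane, and $h(z)=\Im\operatorname{tr}\log F(z)$ is bounded and harmonic there.

At all but finitely many real points, the boundary value of $h$ is $\pi$ times the number of negative eigenvalues of $F$. For $x>0$, these numbers are $\#\{\lambda_l(x)>1/\theta\}$ at $x$ and $\#\{\lambda_l(x)<\theta\}$ at $-x$. By Poisson's formula, the left side of (3.1) equals $h(iy)$.

The function $\Im\operatorname{tr}\log$ is a continuous branch of $\arg\det$ on the convex set of matrices with positive-definite imaginary part. It is invariant under real congruences, as one sees by checking at $iI$. Since $F(iy)=(1-\theta)R+i(1+\theta)J$, simultaneous diagonalization proves (3.1).

For real $u$, let $v$ and $v_0$ be its discrete harmonic extensions for $A+iyM$ and $A+yM$. Then $R[u]=A[v]$ and $J[u]=yM[v]$. Moreover $S(iy)[u]=v_0^T(A+iyM)v$, so

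$$
2^{-1/2}(R+J)[u]\le|S(iy)[u]|\le S(y)[u]^{1/2}\,(R+J)[u]^{1/2}.
$$

Together with the minimality of $v_0$, this gives $S(y)\preceq R+J\preceq2S(y)$. Formula (3.3) gives $yS'(y)\preceq J\preceq2yS'(y)$. Thus $\tau/2\le\sum\kappa_l\le2\tau$.

For $b\ge1$ and $0\le\kappa\le1$ we have $\kappa\le\arg(1-\kappa+ib\kappa)\le2b\kappa$. Taking $\theta=1-\eta$ yields the lower bound in (3.2). Taking $\theta=1/(1+\eta)$ yields the upper bound. ∎

Next we account for the retained interior modes. Superscripts $(i)$ are omitted when only one subdomain is involved.

**Lemma 3.2.** *Let $x=k^2$ avoid the Dirichlet eigenvalues of the subdomains. Then $\hat B-S(-x)$ and $\hat H-S(x)$ have rank at most $k_i$, and $S(x)\preceq\hat H\preceq17S(x)$. For every partition,*

$$
\Big\langle\sum_ik_i\Big\rangle\le72\beta n,\qquad\langle r_H\rangle\le\frac{24}\eta\sum_i\tau_i+C\beta n. \tag{3.4}
$$

*Proof.* The rank statements follow by expanding $B_{II}^{-1}$ and $H_{II}^{-1}$ in the eigenvectors $\phi$. If $t$ is the corresponding Dirichlet eigenvalue, then $\mu=(t-x)/(t+x)$. Hence $t<3x$ on the range of $Q_S$.

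Let $v$ be the $H$-minimal extension of $u$. Let $\Pi$ project onto the range of $Q_S$; it is orthogonal for both $H_{II}$ and $M_{II}$. Then

$$
\hat H[u]-S(x)[u]=H_{II}[\Pi v_I]\le4xM_{II}[v_I]\le4x\bar M[v]\le16S(x)[u].
$$

A given $t$ is retained for $x$ in an interval of length at most $6\beta t$, and this interval meets $(0,y)$ only if $t<3y$. By min–max there are at most $\#\{\lambda^N_j<3y\}\le4n$ such eigenvalues in all subdomains together. This proves the first bound in (3.4).

Finally, the rules for $\nu_\eta$ give

$$
\nu_\eta(\Re B_0-H_0;H_0)\le2k_i+\nu_\eta(\hat B-\hat H;\hat H)\le4k_i+\nu_\eta\big(S(-x)-S(x);S(x)\big). \tag{3.5}
$$

Apply (3.2), noting that its weight is at least $1/(2y)$ on $(0,y)$. ∎

It remains to find a balanced partition for which $\sum_i\tau_i$ is small.

## 4. A New Partitioning Method

### 4.1. The network

The nodes of the network $G$ are the mesh vertices, one *center* for each triangle, and a ground node $o$. We denote the center of $K$ by $K$ as well. It is joined to each vertex $v$ of $K$ by a *leg* of conductance $c_{Kv}$, and to $o$ by an edge of conductance $\mu_K$, where

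$$
c_{Kv}=\frac{a_K}{2(\cot\vartheta_{Kv}+1/m)},\qquad\mu_K=\frac{y\rho_K|K|}{12}.
$$

Here $\vartheta_{Kv}$ is the angle of $K$ at $v$, so $c_{Kv}\ge ca_K$. The graph $G^\circ=G-o$ is connected and planar, with degrees bounded by some $d=d(\vartheta_0)\ge12$. Let $G_\omega$ consist of the edges at the centers of $\omega$, with their end nodes. Put

$$
\ell_K[u,z]=\sum_{v\in K}c_{Kv}(u_v-z)^2,\qquad\epsilon_K=\frac{y\rho_K|K|}{a_K}+\frac1m\le2.
$$

**Lemma 4.1.** *For all real $u$ and $z$,*

$$
(1+C/m)^{-1}A_K[u]\le\min_{z'}\ell_K[u,z']\le A_K[u], \tag{4.1}
$$

$$
\min_{z'}\big(\ell_K[u,z']+\mu_Kz'^2\big)\le(A_K+yM_K)[u]\le(1+C\epsilon_K)\ell_K[u,z]+24\mu_Kz^2. \tag{4.2}
$$

*Proof.* Number the vertices and put $t_j=\cot\vartheta_j+1/m$. Eliminating the center joins vertices $1$ and $2$ with conductance

$$
\frac{a_Kt_3}{2(t_1t_2+t_2t_3+t_3t_1)},
$$

and similarly for the other pairs. The matrix $A_K$ has conductance $\frac12a_K\cot\vartheta_3$ there. The pairwise products of the cotangents of a triangle sum to one, which gives the lower bound in (4.1). Decreasing the term $1/m$ to zero increases the energy and recovers $A_K$, which gives the upper bound.

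For (4.2), use $\mu_K\sum u_v^2\le yM_K[u]\le4\mu_K\sum u_v^2$. On the left, choose the minimizer in (4.1), which is a convex combination of the $u_v$. On the right, use $u_v^2\le2(u_v-z)^2+2z^2$ and $\mu_K\le C\epsilon_Kc_{Kv}$. ∎

Let $T$ be a random spanning tree of $G$, chosen with probability proportional to the product of its conductances. It can be sampled by Wilson's algorithm [15].

We use the matrix-tree theorem in the following form [16, Chapter 4]. Let $\mathcal L$ be the Laplacian of a connected network with the row and column of $o$ removed. If a set of edges contributes $bb^T$ to $\mathcal L$, then the random tree avoids this set with probability

$$
\det(\mathcal L-bb^T)/\det\mathcal L=\det(I-b^T\mathcal L^{-1}b). \tag{4.3}
$$

**Lemma 4.2.** *The forest $T-o$ has at most $Cn$ trees with probability at least $3/4$.*

*Proof.* Write $\mathcal L=\mathcal A+\mathcal M$, separating the legs from the ground edges. By (4.3), the expected number of ground edges in $T$ is $\operatorname{tr}\mathcal M(\mathcal A+\mathcal M)^{-1}$. This trace increases with $\mathcal M$ and decreases with $\mathcal A$.

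Write each center value as the minimizer in (4.1) plus a new variable $w_K$. Then

$$
\mathcal A[u,w]\ge c\Big(A[u]+\sum a_Kw_K^2\Big),\qquad\mathcal M[u,w]\le2yM[u]+2\sum\mu_Kw_K^2.
$$

The trace is therefore at most $Cn$. Apply Markov's inequality. ∎

### 4.2. Cells

Two disjoint sets of nodes are *neighbors* if a leg joins them. For a set $U$ of nodes of $G^\circ$, let $\partial U$ be the set of edges of $G$ with exactly one end in $U$.

**Lemma 4.3.** *Let $n/4\le q\le m$, and suppose that $T-o$ has at most $Cn$ trees. Then the nodes of $G^\circ$ can be partitioned into at most $Cq$ subtrees of $T-o$, called cells, such that each cell $U$ has the following properties.*

1. *It contains at least one and at most $C_0m/q$ centers, and $\sum_{K\in U}\epsilon_K\le C_0$.*
2. *It has at most $\Delta=d(d+2)$ neighboring cells, and $|T\cap\partial U|\le\Delta+1$.*

*Proof.* Consider a tree with degrees at most $d$, node weights at most $w$, and total weight $W>w$. Removing the edge from a weighted centroid to its heaviest branch leaves two parts, each of weight at least $(W-w)/d$.

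First give the center $K$ the weight $q/m+\epsilon_K\le3$, and give the vertices weight zero. Split trees as long as one has weight above $d+3$. Every new part has weight above one, and the total weight is at most $q+n+1$. We obtain $p\le Cq$ cells with property 1.

Next, while some cell has more than $\Delta$ neighbors, assign each neighbor to an adjacent node of that cell and split with these weights. Both parts have more than $d+1$ neighbors. They are therefore not single nodes, so they contain centers.

Splitting a cell never decreases the number of neighbors of another cell. Hence, when the process stops, all cells created in this second stage have at least $12$ neighbors. The adjacency graph of the cells is planar, so its average degree is below $6$. These cells thus form at most half of the total, and the total is at most $2p$.

Finally, $T$ contains at most one edge between two cells and at most one edge from a cell to $o$. ∎

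### 4.3. Cutting along the random tree

We show that a cut crossed by few edges of $T$ changes a Schur complement very little. The cut will depend on $T$, so the statement must hold for a whole family of cuts at once.

**Definition 4.4.** A *pattern of size* $s\ge1$ consists of the following data.

1. Sets $U_1,\dots,U_s$ of nodes of $G^\circ$, possibly empty, and sets $F_l\subset\partial U_l$ with $\sum|F_l|\le s$.
2. At most $s$ seed nodes. Let $D$ be the union of the components of $G^\circ-\bigcup U_l$ that contain a seed. Let $\omega$ consist of the triangles with centers in $D$. We require $D\subset G_\omega$.
3. A choice of $Z=\Sigma(\omega)$ or $Z=\Gamma(\omega)$, and a labeling $\sigma$ of the nodes of $G_\omega$ by $\{0,\dots,m\}$, with $\sigma(o)=0$ and $\sigma\ne0$ on $Z$. Let $E$ be the set of edges of $G_\omega$ whose ends have different labels. We require these ends to lie in $D\cup\{o\}$, and we fix $F\subset E$ with $|F|\le s$.
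4. Labels $g_1,\dots,g_s$ such that $\sigma=g_l$ at each node of $\Sigma(\omega)$ in or adjacent to $U_l$. If $Z=\Gamma(\omega)$, also a labeling of the vertices of $\partial\Omega$ by $\{0,\dots,m\}$ that agrees with $\sigma$ on $G_\omega$ and changes across at most $s$ boundary edges.

The pattern *occurs* if $T$ avoids both $E_1=\bigcup_l(\partial U_l\setminus F_l)$ and $E_2=E\setminus F$.

**Theorem 4.5.** *With probability at least $3/4$, the following holds for every pattern that occurs. There is a matrix $S_*$, block diagonal with respect to the labels on $Z$, such that $0\preceq S_*\preceq S_\omega^Z(0)$ and*

$$
\delta\big(S_*,S^Z_\omega(y)\big)\le Cs\log m+C\sum_{K\subset\omega,\ \sigma(K)\ne0}\epsilon_K. \tag{4.4}
$$

*Proof.* **Step 1: two local probabilities.** Fix a pattern. Let $\Lambda$ be the diagonal matrix on $D$ that records the conductances of the edges from $D$ to $\bigcup U_l$ that are not in $E_1$. These edges belong to $\bigcup F_l$, so $\operatorname{rank}\Lambda\le s$. Let $G^+$ be $G_\omega$ with additional ground edges of conductances $\Lambda$.

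Let $\pi_f$ be the probability that the random tree of $G^+$ avoids $E_2$. Let $\pi_g$ be the same probability after $Z$ has been identified with $o$. Denote by $S^+$ and $S^-$ the Schur complements onto $Z$ of $G^+$ and $G^+-E_2$. If $\pi_f>0$, then (4.3) gives

$$
\det S^-/\det S^+=\pi_f/\pi_g. \tag{4.5}
$$

**Step 2: comparison with $T$.** We claim that

$$
\mathbb P(\text{the pattern occurs})\le\mathbb P(T\cap E_1=\emptyset)\,\pi_f. \tag{4.6}
$$

We may assume that $T$ avoids $E_1$ with positive probability. Conditioned on this event, $T$ is the random tree of $G-E_1$.

Let $\mathcal L_1$ and $\mathcal L^+$ be the grounded Laplacians of $G-E_1$ and $G^+$. Let $\mathcal L_D$ be that of the edges with both ends in $D\cup\{o\}$, all of which belong to $G_\omega$. Then $(\mathcal L_1)_{DD}=\mathcal L_D+\Lambda$ and $\mathcal L^+\succeq(\mathcal L_D+\Lambda)\oplus0$. It follows that

$$
\big((\mathcal L^+)^{-1}\big)_{DD}\preceq(\mathcal L_D+\Lambda)^{-1}\preceq(\mathcal L_1^{-1})_{DD}.
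$$

The matrix $b$ of $E_2$ is supported on $D$, and $I-b^T\mathcal L_1^{-1}b\succeq0$. Thus (4.3) proves (4.6).

**Step 3: counting patterns.** The *code* of a pattern consists of all its data except the sets $U_l$ and the labeling $\sigma$, together with the values of $\sigma$ at those ends of the edges in $F\cup\bigcup F_l$ that lie in $G_\omega$. There are at most $m^{C_2s}$ codes of size $s$. Fix one.

For a given spanning tree of $G$, at most one family $(U_l)$ with this code makes it avoid $E_1$. Indeed, its edges in $\partial U_l$ must be exactly its edges in $F_l$. A node then lies in $U_l$ precisely when its path to $o$ uses an odd number of them.

The code and $(U_l)$ determine $\omega$, $Z$ and $G^+$. They also determine $\sigma|_Z$, because every node of $\Sigma(\omega)$ lies in or next to some $U_l$.

Now take a spanning tree of $G^+$ with $Z$ identified with $o$. At most one labeling $\sigma$ makes it avoid $E_2$. To see this, follow the path from any node toward the root, and stop on reaching $Z$, $o$, or an end of an edge in $F\cup\bigcup F_l$. The label is constant along this path and is known at its end.

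These two uniqueness statements give

$$
\sum_{\text{patterns with this code}}\mathbb P(T\cap E_1=\emptyset)\,\pi_g\le1.
$$

By (4.6), the probability that some pattern of size $s$ with $\pi_f\le m^{-(C_2+3)s}\pi_g$ occurs is at most $m^{-3s}$. The sum of these bounds over $s\ge1$ is below $1/4$. Outside this exceptional event, (4.5) shows that every pattern that occurs satisfies $\delta(S^-,S^+)\le Cs\log m$.

**Step 4: return to finite elements.** Let $\tilde S[u]$ and $S_*[u]$ be the minimal energies of extensions of $u$ from $Z$ in $G_\omega$ and $G_\omega-E$. The networks defining $S^-$ and $S_*$ differ by a positive semidefinite form of rank at most $2s$, and hence so do these two matrices. Therefore

$$
\delta(S_*,\tilde S)\le\delta(S_*,S^+)\le2s+Cs\log m. \tag{4.7}
$$

In $G_\omega-E$ we may set all nodes with label $0$ to zero. Thus $S_*$ is the minimal energy of the legs whose ends have the same nonzero label. It is block diagonal, and $S_*\preceq S^Z_\omega(0)$ by (4.1).

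If $\tilde u$ is the minimizing extension in $G_\omega$, the same description gives

$$
\tilde S[u]-S_*[u]\ge\sum_{K\subset\omega}\mu_K\tilde u_K^2+\sum_{\sigma(K)=0}\ell_K[\tilde u].
$$

By (4.2) we obtain $\tilde S\preceq S^Z_\omega(y)$ and

$$
S^Z_\omega(y)[u]-S_*[u]\le C\big(\tilde S[u]-S_*[u]\big)+C\sum_{\sigma(K)\ne0}\epsilon_K\,\ell_K[\tilde u].
$$

Each form $u\mapsto\ell_K[\tilde u]$ has rank at most three and is bounded by $\tilde S$. Taking traces relative to $\tilde S$ and using (4.7) proves (4.4). ∎

## 5. Size of the NOSAS Coarse Problem

We use the planar separator theorem in the following form [9]. For every integer $L\ge1$, a planar graph with $p$ vertices has a set of at most $Cp/\sqrt L$ vertices whose removal leaves components with at most $L$ vertices.

**Algorithm 5.1 (Partitioning).**

*Input:* $N$, and $q$ with $\max(n/4,2C_0N)\le q\le m$.

*Step 1.* Sample $T$ and form the cells of Lemma 4.3.

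*Step 2.* Apply the separator theorem to the adjacency graph of the cells, with $L=\lfloor q/(2C_0N)\rfloor$. This gives a set $\mathcal S$ of at most $C\sqrt{Nq}$ cells. Each cell of $\mathcal S$ and each remaining component contains at most $m/(2N)$ centers.

*Step 3.* Group the cells into subdomains as specified in the proofs below.

With probability at least $1/2$, the conclusions of both Lemma 4.2 and Theorem 4.5 hold. From now on we fix such a tree.

### 5.1. The Helmholtz eigenproblem

**Theorem 5.1.** *Under Assumption 2.1, for every $1\le N\le m$ there is a balanced partition into at most $N$ subdomains such that, for all $\eta\in(0,1)$ and $\beta\in(0,1/2]$,*

$$
\langle r_H\rangle\le\frac C\eta\Big(\sqrt{N(n+N)}\,\log m+n_\partial+\beta n\Big).
$$

*Proof.* Let $C_1\ge2C_0$. If $N>m/C_1$, any balanced partition works, since $r_H\le6m$. Otherwise take $q=\min\{m,n+C_1N\}$. Assign the components and the cells of $\mathcal S$, one at a time, to whichever of $N$ groups currently has the fewest centers. The centers of each group define a subdomain, and the partition is balanced.

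We estimate $\sum\tau_i$ for an arbitrary grouping of cells. Let $s_i$ count the pairs of neighboring cells with exactly one member in group $i$. If there are at least two groups, then $s_i\ge1$, and we build a pattern of size $(\Delta+1)s_i$ as follows.

- The sets $U_l$ are the cells outside group $i$ that neighbor it, and $F_l=T\cap\partial U_l$.
- The set $D$ is the union of the cells of group $i$. At most $s_i$ seeds are needed, since $G^\circ$ is connected. We have $D\subset G_{\Omega_i}$ because cells are connected and contain centers.
- We take $Z=\Sigma(\Omega_i)$. The label is $1$ on the cells of the group that have an outside neighbor, and on the vertices of $\Omega_i$ outside $D$. It is $0$ elsewhere.
- We take $F=T\cap E$ and $g_l=1$.

A leg from a center of $D$ to a vertex outside $D$ has label $1$ at both ends, and all nodes of $Z$ have label $1$. Property 2 of Lemma 4.3 bounds $|F|$ and $\sum|F_l|$. These data therefore form a pattern, which occurs by construction.

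The sum in (4.4) is at most $C_0s_i$. By (2.2),

$$
\tau^{\Sigma(\Omega_i)}_{\Omega_i}\le\delta\big(S_*,S^Z_{\Omega_i}(y)\big)\le Cs_i\log m.
$$

Lemma 8.1 accounts for the outer boundary and gives

$$
\sum_i\tau_i\le C\log m\sum_is_i+512\,n_\partial. \tag{5.1}
$$

In our grouping, each pair of neighboring cells from different groups contains a cell of $\mathcal S$. Hence $\sum s_i\le2\Delta|\mathcal S|\le C\sqrt{Nq}$, and (3.4) completes the proof. ∎

*Remark.* For $a=\rho=1$ on a uniform mesh of the unit square, $n$ is of order $k_0^2$ up to a logarithm. For $N\lesssim k_0^2$, the leading term is then $k_0\sqrt N$ up to logarithms, the length of the interface in wavelengths.

*Remark.* The term $n_\partial$ appears because $\partial\Omega$ belongs to the interface. Dirichlet–Neumann bracketing gives $\sum\tau_i\ge n_\partial$ for every partition.

### 5.2. Preconditioners $P_1^{-1}$ and $P_2^{-1}$

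To control $C_0^{(i)}$ as well, we use partitions without cross points.

**Theorem 5.2.** *Under Assumption 2.1, let $3\le N\le cm^{1/3}$. There are a balanced partition into at most $N$ subdomains, and a splitting of the interface nodes into blocks that each meet at most two subdomains, such that for all $\eta\in(0,1)$ and $\beta\in(0,1/2]$,*

$$
\langle r_{P_1}\rangle+\langle r_{P_2}\rangle\le\frac C\eta\Big(\big(\sqrt{Nn}+N^2\big)\log m+n_\partial+\beta n\Big).
$$

*Proof.* **The partition.** Take $q=\min\{m,n+C_1N^3\}$ with $C_1$ large, and $c=C_1^{-1/3}$. Distribute the components left by $\mathcal S$ among the labels $1,\dots,N-1$, using the same greedy rule. Give the cells of $\mathcal S$ the label $1$. Every node of $G^\circ$ now has a label.

Let $\Omega_N$ be formed by the cells of $\mathcal S$ and their neighbors. For $j<N$, let $\Omega_j$ be formed by the remaining cells with label $j$. Then $\Omega_j$ has at most $m/(N-1)+m/(2N)\le2m/N$ triangles. The subdomain $\Omega_N$ has $O(\sqrt{Nq})$ cells and at most $Cm\sqrt{N/q}$ triangles. This is at most $2m/N$ when $C_1$ is large.

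Every neighbor of a cell of $\Omega_j$, for $j<N$, has label $j$. Define block $j$ to be the set of interface nodes with label $j$. It meets only $\Omega_j$ and $\Omega_N$, and it contains all of $\Gamma_j$. In particular, $\hat C^{(j)}=\hat H^{(j)}$ for $j<N$.

All pairs counted in (5.1) contain a cell of $\Omega_N$. Hence $\sum\tau_i\le C\sqrt{Nq}\log m+Cn_\partial$.

**A pattern for $\Omega_N$.** Take $Z=\Gamma_N$, and let $\sigma$ be the labeling above, with $\sigma(o)=0$. Let the $U_l$ be the cells outside $\Omega_N$ that neighbor it, with their labels $g_l$. Put $F_l=T\cap\partial U_l$ and $F=T\cap E$. To see that this is a pattern of size $O(\sqrt{Nq})$, it remains to count the changes of label along $\partial\Omega$.

Call a leg a boundary leg if it ends at an endpoint of a boundary edge of its own triangle. Each change of label gives a boundary leg between two cells, one of them in $\mathcal S$. Each leg arises at most twice in this way.

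Two cells are joined by at most two boundary legs. Otherwise we could connect the midpoints of three such legs to the exterior of $\Omega$ without crossings, producing a planar graph with a $K_{3,3}$ minor. There are thus at most $4\Delta|\mathcal S|$ changes.

Theorem 4.5 now gives a block-diagonal matrix $S_*\preceq S^{(N)}(0)$ with

$$
\delta\big(S_*,S^{(N)}(x)\big)\le C\sqrt{Nq}\,\log m\qquad(0<x\le y). \tag{5.2}
$$

**The counts.** On any subdomain, let $\bar S$ be the Schur complement of $A+x\bar M$. It is diagonally dominant, and so is $2\operatorname{bd}\bar S-\bar S$. Therefore

$$
S(x)\preceq\bar S\preceq2\operatorname{bd}\bar S\preceq8\operatorname{bd}S(x).
$$

Lemma 3.2 then gives $\hat H\preceq136\,\hat C$.

On $\Omega_N$ put $X=\hat H-S_*\succeq0$, so that $\hat H-\hat C=X-\operatorname{bd}X$. Since $\hat C$ is block diagonal, the trace norm of $\hat C^{-1/2}(\hat H-\hat C)\hat C^{-1/2}$ is at most $2\operatorname{tr}\hat C^{-1}X$. Consequently

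$$
\nu_{\eta/2}(\hat H-\hat C;\hat C)\le\frac C\eta\,\delta(S_*,\hat H)\le\frac C\eta\Big(\delta\big(S_*,S^{(N)}(x)\big)+k_N\Big). \tag{5.3}
$$

On the other subdomains the left side is zero.

For $P_2^{-1}$, the rules for $\nu_\eta$ give

$$
\nu_\eta(\Re B_0-C_0;C_0)\le2k_i+\nu_{\eta/272}(\hat B-\hat H;\hat H)+\nu_{\eta/2}(\hat H-\hat C;\hat C).
$$

The second eigenproblem of $P_1^{-1}$ selects at most

$$
\nu_\eta(C_0-H_0;H_0)\le\nu_{\eta/2}(H_0-C_0;C_0)\le2k_i+\nu_{\eta/2}(\hat H-\hat C;\hat C)
$$

eigenfunctions. Sum over the subdomains and average. The result follows from (3.2), (3.4), (3.5), (5.2) and (5.3), since $\sqrt{Nq}\le C(\sqrt{Nn}+N^2)$. ∎

### 5.3. Consequence for GMRES

Let $\gamma\le1$ be a lower bound for the inf-sup constant of $B$ in the $H$-norm. The convergence theory of [1] requires $\eta\lesssim\gamma$, and we do not improve that condition. The count at a fixed threshold nevertheless bounds the iterations of a simpler method. Here $B_0$ and $H_0$ denote the assembled matrices.

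**Corollary 5.3.** *Let $r=r_H(k)$ for $\eta=1/4$. GMRES for $(H_0+i\Im B_0)^{-1}B_0$, in the $H_0$ inner product, reduces the residual by a factor $\varepsilon<1/2$ within*

$$
C\Big(r\log\frac2{\beta\gamma}+\log\frac1\varepsilon\Big)
$$

*iterations. On the partition of Theorem 5.1, the mean of $r$ obeys the bound of that theorem.*

*Proof.* Use coordinates in which $H_0=I$, and put $X=I-\Re B_0$. The preconditioned matrix is $I-\mathcal K$ with $\mathcal K=(I+i\Im B_0)^{-1}X$. Its inverse is $I+B_0^{-1}X$.

The eliminated modes have $|\mu|\ge\beta$, so $\|\Re B_0\|\le1+1/\beta$ and $\|X\|\le2/\beta$. Also $\|B_0^{-1}\|\le1/\gamma$ by [1, Section 3]. Assembling the selected and unselected parts separately shows that $X$ is a matrix of rank at most $r$ plus one of norm at most $1/4$.

Hence, for $l>r$, the $l$-th singular values of $\mathcal K$ and $(I-\mathcal K)^{-1}$ are at most $1/4$ and $4/3$. Moret's theorem [17] bounds the relative residual after $j$ steps by the product of the $j$ largest singular values of both matrices. For $j\ge r$, this product is at most $(6/(\gamma\beta^2))^r\,3^{r-j}$. ∎

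## 6. Lower Bounds

In three dimensions we define $n$, $n_\partial$ and the counts by the same formulas.

**Theorem 6.1.** *The following examples exist on uniform meshes, with $n_\partial\le1$. Each lower bound holds for all $k^2\in[y/2,y]$, all $\eta$ and $\beta$, and each of $r_H$, $r_{P_1}$, $r_{P_2}$.*

1. *For every square integer $p\ge36$ there is a planar medium satisfying Assumption 2.1, with $n\le p+1$, such that for $36\le N\le p$ every balanced partition gives a count of at least $\sqrt{Np}/34$.*
2. *For every $p$ there is a three-dimensional medium with $n\le p+1$ such that every partition with no subdomain containing more than two thirds of the elements gives a count of at least $p/4$.*
3. *There are planar media satisfying Assumption 2.1, with $n\le2$ and $m$ arbitrarily large, such that the partition of the square into two equal rectangles gives a count of at least $c\sqrt m$.*

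*Proof.* Let $\mathcal N_i^N$ and $\mathcal N_i^D$ count the Neumann and Dirichlet eigenvalues of $\Omega_i$ below $k^2$. By additivity of inertia, $\Re B_0^{(i)}$ has at least $\mathcal N_i^N-\mathcal N_i^D$ negative eigenvalues. These are selected for every positive-definite right-hand side.

Take $p$ connected unions of elements, called inclusions, that share no vertices with each other or with $\partial\Omega$. Put $(a,\rho)=(\epsilon^{-1},1)$ on them and $(a,\rho)=(\epsilon,\epsilon^2)$ elsewhere, and let $\epsilon\to0$ on a fixed mesh.

The nodal indicator functions of the inclusions span a space with Rayleigh quotients $O(\epsilon)$. By Poincaré's inequality, functions vanishing at one vertex of each inclusion have Rayleigh quotients bounded below by a positive multiple of $1/\epsilon$. Thus $n\to p$ and $n_\partial\to0$.

Suppose that $b$ inclusions have a vertex on the interface, and call the others untouched. For small $\epsilon$, uniformly over the finitely many partitions,

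$$
\sum_i\mathcal N_i^N\ge p,\qquad\sum_i\mathcal N_i^D\le p-b.
$$

The count is therefore at least $b$. Moreover, two untouched inclusions with vertices in a common element lie in the same subdomain.

For part 1, use a $\sqrt p\times\sqrt p$ array of equal square inclusions. Separate them from each other and from $\partial\Omega$ by one layer of mesh squares. Each contains at least $m/(9p)$ triangles. A connected set $U$ of untouched inclusions in the array therefore has $|U|\le18p/N\le p/2$.

At least $\sqrt{|U|}$ edges of the array leave such a set [18]. Summing over the components of the untouched inclusions gives

$$
4b\ge(p-b)\sqrt{N/(18p)}.
$$

Either $b\ge p/2$, or this inequality gives $b\ge\sqrt{Np}/34$. Both cases prove part 1.

For part 2, mesh a cube by small cubes, each divided into six tetrahedra around a main diagonal. Let $I_1,\dots,I_p$ be equal intervals separated by single mesh cells. Place slabs $\{x_2\in I_l\}$ in the lower half of the cube and slabs $\{x_1\in I_l\}$ in the upper half. Leave one layer of cells between the halves and along the boundary. Join the two slabs with index $l$ over $I_l\times I_l$ to form inclusion $l$.

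For long intervals, the inclusions fill at least $9/10$ of the cube. Any two of them have vertices in a common element. All untouched inclusions thus lie in one subdomain, so $\frac9{10}(p-b)\le\frac23p$ and $b\ge p/4$.

For part 3, use a single comb-shaped inclusion. Its spine lies in the left rectangle, and $c\sqrt m$ teeth extend into the right one. In the right rectangle the teeth are separate inclusions, all touching the interface. There $\mathcal N^N\ge c\sqrt m$ and $\mathcal N^D=0$. ∎

## 7. Conclusion

We have estimated the size of the NOSAS coarse problem without any bound on the contrast. The results have three features:

1. The weighted mean number of eigenvalues of the pencil at $\pm k^2$ outside $[\theta,1/\theta]$ is given by an exact identity.
2. Under Assumption 2.1, one partition achieves the square-root law, up to a logarithm and the boundary and interior-threshold terms, on average over all $k\le k_0$.
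3. The law is sharp in the plane up to that logarithm. It fails in three dimensions, and it fails for partitions that ignore the medium.

The bounds do not apply to every individual wavenumber. The subdomains may be disconnected or have long boundaries, and we have not tested them numerically. We do not know whether the factor $\log m$ can be removed. Nor do we know whether partitions with cross points can remove the term $N^2$ in Theorem 5.2.

## 8. Appendix

**Lemma 8.1.** *Under Assumption 2.1, every partition satisfies*

$$
\sum_i\tau_i\le\sum_i\tau^{\Sigma(\Omega_i)}_{\Omega_i}+512\,n_\partial.
$$

*Proof.* Let $\Sigma=\bigcup_i\Sigma(\Omega_i)$. Delete the rows and columns of $\Sigma$ from $A+tM$. Let $\Psi_\Sigma(t)$ be the logarithm of the determinant of the resulting Schur complement onto $\partial\Omega\setminus\Sigma$. Define $\bar\Psi_\Sigma$ in the same way using $\bar M$. The difference of the two sums in the lemma is $y\Psi'_\Sigma(y)$, and $n_\partial=y\Psi_\emptyset'(y)$.

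Let $\mathcal G_Z$ be the inverse of $A+t\bar M$ with the nodes of $Z$ deleted, extended by zero. Then

$$
\bar\Psi'_\Sigma(t)=\sum_v\bar M_{vv}\,(\mathcal G_\Sigma-\mathcal G_{\Sigma\cup\partial\Omega})_{vv}.
$$

The matrix $A+t\bar M$ is strictly diagonally dominant with nonpositive off-diagonal entries. Its Neumann series expresses each summand as a sum of nonnegative weights of closed walks that meet $\partial\Omega$ and avoid $\Sigma$. Hence $\bar\Psi'_\Sigma\le\bar\Psi'_\emptyset$.

Concavity and $\bar M/4\preceq M\preceq\bar M$ now give

$$
y\Psi_\Sigma'(y)\le2\big(\Psi_\Sigma(y)-\Psi_\Sigma(y/2)\big)\le2\big(\bar\Psi_\emptyset(y)-\bar\Psi_\emptyset(y/8)\big)\le2\big(\Psi_\emptyset(4y)-\Psi_\emptyset(y/8)\big).
$$

Finally, $\Psi_\emptyset'(t)=\int_0^\infty\xi(\lambda)(\lambda+t)^{-2}\,d\lambda$, where $\xi\ge0$ is the difference of the Neumann and Dirichlet counting functions of $\Omega$. Thus $\Psi'_\emptyset(t)\le64\Psi'_\emptyset(y)$ for $t\ge y/8$, which completes the proof. ∎

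## References

[1] Y. Yu, M. Sarkis, G. Li and Z. Zhang, *Adaptive nonoverlapping preconditioners for the Helmholtz equation*, arXiv:2505.00648.

[2] Y. Yu, M. Dryja and M. Sarkis, *From additive average Schwarz methods to non-overlapping spectral additive Schwarz methods*, arXiv:2012.13610.

[3] J. Galvis and Y. Efendiev, *Domain decomposition preconditioners for multiscale flows in high-contrast media*, Multiscale Model. Simul. 8 (2010).

[4] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl, *Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps*, Numer. Math. 126 (2014).

[5] C. Ma, C. Alber, R. Scheichl and Y. Zhang, *Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems*, arXiv:2409.06533.

[6] T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham and M. Langer, *Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method*, arXiv:2605.31552.

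[7] M. Hauck, C. Ma and D. Peterseim, *Local approximation of A-harmonic functions and the super-localization conjecture*, arXiv:2610.25230.

[8] E. Vecharynski, Y. Saad and M. Sosonkina, *Graph partitioning using matrix values for preconditioning symmetric positive definite systems*, arXiv:1110.5709.

[9] R. J. Lipton and R. E. Tarjan, *Applications of a planar separator theorem*, SIAM J. Comput. 9 (1980).

[10] F. Gesztesy, K. A. Makarov and S. N. Naboko, *The spectral shift operator*, Oper. Theory Adv. Appl. 108 (1999).

[11] L. Friedlander, *Some inequalities between Dirichlet and Neumann eigenvalues*, Arch. Rational Mech. Anal. 116 (1991).

[12] L. Avena and A. Gaudillière, *Two applications of random spanning forests*, J. Theoret. Probab. 31 (2018).

[13] D. DeFord, M. Duchin and J. Solomon, *Recombination: a family of Markov chains for redistricting*, Harvard Data Sci. Rev. 3 (2021).

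[14] D. A. Spielman and J. Woo, *A note on preconditioning by low-stretch spanning trees*, arXiv:0903.2816.

[15] D. B. Wilson, *Generating random spanning trees more quickly than the cover time*, Proc. 28th ACM STOC (1996).

[16] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[17] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal. 34 (1997).

[18] B. Bollobás and I. Leader, *Edge-isoperimetric inequalities in the grid*, Combinatorica 11 (1991).
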